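\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\LOO}{\mathrm{LOO}}
\newcommand{\comp}{\mathrm{comp}}
\newcommand{\bx}{\mathrm{box}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\Ent}{\mathsf H}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

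\title{A Characterization of Multiplicative Oracle Inequalities\\ for Transductive Learning via Approximate Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which multiplicative oracle inequalities are achievable in transductive leave-one-out (LOO) prediction. The answer holds for every class $\cH$ of real-valued functions and every loss that grows polynomially with the error, including the absolute, square and Huber losses.

A \emph{box} offers two labels at each of at most $n$ covariates, and its size is the total loss of predicting the midpoints. Let $\bx_\delta(\cH,n)$ be the largest size of a box whose random vertex $\cH$ fits with expected loss at most a $\delta$ fraction of that size. For every $\delta>0$ we construct an algorithm with
\[
\LOO_S(\cA)\le C\Bigl(\frac1n\inf_{h\in\cH}L_S(h)+\frac{\bx_\delta(\cH,n)}{n}\Bigr)
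\]
on every sample, where $C$ depends only on $\delta$ and the loss. Conversely, every achievable complexity term is at least a constant multiple of $\bx_\delta$ for some $\delta>0$. No logarithmic factor is lost, and the same characterization holds for i.i.d.\ data.

For the loss $|\hat y-y|^q$ and fat-shattering dimension of order $\gamma^{-p}$, the optimal remainder is $1/n$ if $p<q$ and $n^{-q/p}$ if $p>q$. In general the fat-shattering dimension does not determine it. We also refute the conjecture of Attias, Hanneke, Kalavasis, Karbasi and Velegkas that the scaled DS dimension characterizes realizable regression.
\end{abstract}

\section{Introduction}

In transductive leave-one-out prediction, a sample $S=\{(x_i,y_i)\}_{i=1}^n$ is fixed and its covariates are public. An algorithm $\cA$ guesses each label from the other $n-1$ labels and pays
\[
\LOO_S(\cA):=\frac1n\sum_{i=1}^n\ell(\hat y_i,y_i).
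\]
\citet{qian2026} proposed a common target for many losses and classes $\cH$, the multiplicative oracle inequality
\begin{equation}\label{eq:oracle}
\LOO_S(\cA)\le C\Bigl(\frac1n\inf_{h\in\cH}L_S(h)+\frac{\comp(n)}{n}\Bigr),
\qquad L_S(h):=\sum_{i=1}^n\ell(h(x_i),y_i).
\end{equation}
Their level-set aggregation gives $\comp(n)=O(\log|\cH|)$ for finite classes under bounded convex losses, and $\comp(n)=O(d\log n)$ for VC classes. It rests on a sufficient condition, and so leaves the basic question open: for a given class, which complexity terms are possible in \eqref{eq:oracle}?

For binary classification the answer is the VC dimension, by the one-inclusion graph of \citet{hlw1994} and its agnostic extension by \citet{long1998}. \citet{mqz2026} obtained the optimal bound with leading constant one. Related results are known for partial classes \citep{zou2026} and multiclass problems \citep{pabbaraju2026,dewasurendra2026}.

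For real-valued labels, sharp LOO bounds are known for special classes. They include linear regression \citep{forster2002} and finite classes \citep{hogsgaard2026,gao2026}, where the leading constant is one. Bounds for general classes use the fat-shattering dimension $\fat_\gamma$ or covering numbers. For realizable data and absolute loss, a one-inclusion argument at a single scale gives error of order $\inf_\gamma(\gamma+\fat_\gamma/n)$ \citep{bartlett1998,adenali2023}. For smooth losses and i.i.d.\ data, \citet{srebro2010} bound the remainder by the squared Rademacher complexity times $\log^3n$. \citet{doronarad2026} bound the realizable online loss by an integral of the sup-norm entropy. None of these bounds is tight for every class.

\citet{attias2023} characterized realizable regression by a dimension defined through optimal orientations of one-inclusion graphs, that is, through the LOO problem itself. They conjectured that a shattering parameter, the scaled DS dimension, also characterizes it.

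We show that there is only one obstruction to \eqref{eq:oracle}. Choose two labels $\mu_i\pm r_i$ at each of some covariates, and decide between them by independent fair coins. No label carries information about another, so no algorithm does much better than predicting the midpoints. If $\cH$ fits the random labels far better than the midpoints do, the complexity term has to pay for the difference. The \emph{box complexity} $\bx_\delta(\cH,n)$ is the largest midpoint loss that can be forced in this way. The half-widths $r_i$ may vary with $i$, so it accounts for all scales at once.

Our contributions are as follows.
\begin{enumerate}[leftmargin=2em]
\item For every real-valued class and every loss of polynomial growth, \eqref{eq:oracle} is achievable with a nondecreasing $\comp$ \emph{if and only if} $\bx_\delta(\cH,n)=O(\comp(n))$ for some $\delta>0$. The same condition characterizes the i.i.d.\ version of \eqref{eq:oracle} (Theorems~\ref{thm:main} and~\ref{thm:char}). Neither the class nor the loss has to be convex, and the labels may be unbounded.
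\item We bound the box complexity between $\sup_\gamma\psi(\gamma)\fat_\gamma$ and $\sum_k\psi(2^k)\fat_{2^k}$, where $\psi(\gamma)$ is the loss of an error of size $\gamma$. This gives the optimal remainder for the loss $|\hat y-y|^q$ and every bounded class with $\fat_\gamma\asymp\gamma^{-p}$, $p\ne q$. For absolute loss it is $n^{-\min\{1,1/p\}}$, while the single-scale bound gives $n^{-1/(p+1)}$. We also give two classes with fat-shattering dimensions of the same order and different optimal remainders.
\item For $|\hat y-y|^q$ with $q>1$, boxes control the remainder at every leading constant larger than one (Theorem~\ref{thm:nearone}).
\item We construct a class whose scaled DS dimension is finite at every scale and which is not learnable from realizable data (Theorem~\ref{thm:ds}). This refutes the conjecture of \citet{attias2023}.
\end{enumerate}

The main difficulty is to avoid paying for each scale separately. Doing so produces one shattered set per scale, and these sets need not be shattered together. We instead start from rough predictions and reduce their loss by a constant factor. Around a rough prediction, labels need only be known to constant relative precision, and comparisons at all scales fit into one weighted one-inclusion graph. A set shattered in this graph is a box, except that its witnesses may have a few very large entries. A resampling argument removes those entries at all scales simultaneously.

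Section~\ref{sec:setup} defines the box complexity, and Section~\ref{sec:method} proves the upper bound. Section~\ref{sec:char} proves the converse and treats i.i.d.\ data. Sections~\ref{sec:fat}, \ref{sec:power} and~\ref{sec:ds} contain the remaining three contributions.

\section{Problem Setup}\label{sec:setup}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $w(I)=\sum_{i\in I}w_i$. Logarithms are natural, $\Ent$ is Shannon entropy, and $\ent(p)$ is the entropy of a coin with bias $p$. The vector $\sigma$ has independent uniform signs, and products of vectors are coordinatewise. For $F\subseteq\R^n$, $F|_I$ is the projection of $F$ on the coordinates in $I$, and $F_i$ is its projection on coordinate $i$.

Labels and predictions are real, $\cH\subseteq\R^{\cX}$ is nonempty, and $\ell(\hat y,y)=\psi(|\hat y-y|)$. We assume the following throughout.

\begin{assumption}[Polynomial growth]\label{ass:loss}
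The function $\psi$ is nondecreasing, vanishes only at $0$, and for some $\kappa\ge2$ satisfies
\[
\psi(2u)\le\kappa\,\psi(u)\qquad\text{and}\qquad\psi(\kappa u)\ge2\,\psi(u)\qquad\text{for all }u\ge0.
\]
\end{assumption}

This covers $u^q$ for every $q>0$, and the Huber loss. It implies
\begin{equation}\label{eq:psi}
\psi(u+v)\le\kappa\bigl(\psi(u)+\psi(v)\bigr),\qquad
\psi(\kappa^{-k}u)\le2^{-k}\psi(u)\quad(k=0,1,\dots).
\end{equation}
It excludes $\psi(u)=\mathbf 1\{u>0\}$. That case is multiclass classification, where shattering with two labels per point is known not to control learnability \citep{brukhim2022}.

Once the covariates are fixed, only the trace $F=\{(h(x_1),\dots,h(x_n)):h\in\cH\}$ matters. For $I\subseteq[n]$ let
\[
\Psi_I(u):=\sum_{i\in I}\psi(|u_i|),\qquad L_I(y,F):=\inf_{f\in F}\Psi_I(y-f),
\]
and omit the subscript when $I=[n]$. A \emph{rule} is a map $y\mapsto\hat y$ in which $\hat y_i$ depends only on $y_{-i}=(y_j)_{j\ne i}$. Its \emph{loss} at $y$ is $\Psi(\hat y-y)$, which is $n$ times the LOO error.

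\begin{definition}[Box complexity]
A box consists of a set $I\subseteq[n]$, a center $\mu\in\R^I$ and half-widths $r\in[0,\infty)^I$. Its size is $\Psi_I(r)$. For $\delta\in(0,1)$, it is a $\delta$-box for $F$ if
\[
\E\,L_I(\mu+\sigma r,F)\le\delta\,\Psi_I(r).
\]
Let $\bx_\delta(F)$ be the supremum of the sizes of $\delta$-boxes for $F$. Let $\bx_\delta(\cH,n)$ be the supremum of $\bx_\delta(F)$ over the traces $F$ of $\cH$ on $n$ covariates.
\end{definition}

Box complexity is nondecreasing in $\delta$ and in $n$. It is invariant under translation and does not increase under projection. Any two values in $F_i$ form a box that $F$ fits exactly, so
\begin{equation}\label{eq:range}
\psi(\diam F_i)\le\kappa^2\,\bx_\delta(F).
\end{equation}
In particular, $F$ is bounded if $\bx_\delta(F)<\infty$, and is a single vector if $\bx_\delta(F)=0$. Our upper bounds are trivial when the box complexity is $0$ or $\infty$, and we ignore these cases in the proofs.

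\section{Recentered Tournaments}\label{sec:method}

The algorithm has two layers. The inner layer receives a center $m$ and compares the candidates for the hidden label in pairs. Its loss is at most a quarter of the loss of $m$, plus a multiple of the box complexity. The outer layer computes $m$ from a random half of the sample and iterates. We first treat labelings in a finite set $G$, and later take $G$ to be a discretized neighborhood of $F$.

\subsection{Weighted Shattering}

The first lemma is the density bound of \citet{hlw1994} with weights on the coordinates. Their induction carries over.

\begin{lemma}\label{lem:oig}
Let $V\subseteq\{0,1\}^N$ be nonempty, let $w_1,\dots,w_N\ge0$, and suppose that every set shattered by $V$ has weight at most $W$. Then $V$ has a linear order such that, for every $v\in V$, the bits whose flip turns $v$ into a later element of $V$ have total weight at most $2W$.
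\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:oig}]
Give weight $w_j$ to each cube edge in direction $j$, and let $e(V)$ be the weight of the edges inside $V$. We prove $e(V)\le W|V|$ by induction on $N$. Let $V_0,V_1\subseteq\{0,1\}^{N-1}$ be the slices of $V$ along the last bit. A set shattered by $V_0\cup V_1$ is shattered by $V$. A set shattered by $V_0\cap V_1$ is shattered by $V$ even after the last bit is added. Hence
\begin{align*}
e(V)&\le e(V_0\cup V_1)+e(V_0\cap V_1)+w_N|V_0\cap V_1|\\
&\le W|V_0\cup V_1|+(W-w_N)|V_0\cap V_1|+w_N|V_0\cap V_1|=W|V|.
\end{align*}
So some vertex has weighted degree at most $2W$. Put it first, delete it, and repeat.
\end{proof}

In our application, the witness for a pattern $T\subseteq I$ will be unusable on a light set $Z(T)$ of coordinates, all of them outside $T$. The next lemma finds one heavy set $J$ on which usable witnesses still approximate a random pattern. The bound does not depend on how widely the weights vary.

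\begin{lemma}[Removing one-sided erasures]\label{lem:erase}
Let $I$ be a finite set with positive weights $w_i$, and let $\rho\in(0,1/2]$. Suppose that each $T\subseteq I$ is assigned a set $Z(T)\subseteq I\setminus T$ with $w(Z(T))\le\rho\,w(I)$. Then there is $J\subseteq I$ with $w(J)\ge w(I)/2$ such that, for a uniformly random $U\subseteq I$,
\[
\E\min\bigl\{w\bigl((T\triangle U)\cap J\bigr):\ T\subseteq I,\ Z(T)\cap J=\emptyset\bigr\}\le8\sqrt{\ent(\rho)}\;w(J).
\]
\end{lemma}

We use the inequality of \citet{marton1986}: a law on $\{0,1\}^m$ with relative entropy $D$ with respect to the uniform law can be coupled with the uniform law at expected Hamming distance at most $\sqrt{mD/2}$.

\begin{proof}[Proof of Lemma~\ref{lem:erase}]
Let $\omega_k=2^{1-k}\max_iw_i$. Split $I$ into the blocks $I_k=\{i:\omega_k/2<w_i\le\omega_k\}$, $k=1,\dots,K$, and write $I_{\le k}=I_1\cup\dots\cup I_k$.

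Draw $T^0\subseteq I$ uniformly and set $J=T^0$. For $k=1,\dots,K$, draw $T^k$ uniformly from
\[
\mathcal T_k:=\bigl\{T:\ T\setminus I_k=T^{k-1}\setminus I_k,\ \ Z(T)\cap I_{\le k}=Z(T^{k-1})\cap I_{\le k}\bigr\}.
\]
Step $k$ resamples within a class of a fixed equivalence relation, so every $T^k$ is uniform. Steps $k,\dots,K$ preserve the erasures in $I_k$, so $Z(T^K)\cap I_k=Z(T^{k-1})\cap I_k$. This set is disjoint from $T^{k-1}\cap I_k=J\cap I_k$. Therefore $Z(T^K)\cap J=\emptyset$.

Given the past, $T^k\cap I_k$ has relative entropy $D_k=\log(2^{|I_k|}/|\mathcal T_k|)$ with respect to a uniform subset of $I_k$. Let $T$ be uniform and $p_i=\Prb(i\in Z(T))$. Since $T^{k-1}$ is uniform,
\[
\E D_k=\Ent\bigl(Z(T)\cap I_{\le k}\mid T\setminus I_k\bigr)\le\sum_{i\in I_{\le k}}\ent(p_i).
\]
If $i\in I_j$, then $\sum_{k\ge j}\omega_k\le4w_i$. Concavity of $\ent$ now gives
\[
\sum_k\omega_k\,\E D_k\le4\sum_iw_i\,\ent(p_i)\le4\,w(I)\,\ent(\rho).
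\]

At step $k$, use Marton's inequality to draw, jointly with $T^k$, a set $U_k\subseteq I_k$ that is uniform given everything drawn earlier. Then $U=\bigcup_kU_k$ is uniform and independent of $J$. We have $T^K\cap I_k=T^k\cap I_k$ and $\sum_k\omega_k|I_k|\le2w(I)$. By the inequalities of Jensen and Cauchy--Schwarz,
\[
\E\,w(T^K\triangle U)\le\sum_k\omega_k\sqrt{|I_k|\,\E D_k/2}\le2\,w(I)\sqrt{\ent(\rho)}.
\]
By symmetry, $w(J)\ge w(I)/2$ with probability at least $1/2$. For some such value of $J$, the conditional expectation of $w(T^K\triangle U)$ is at most $4w(I)\sqrt{\ent(\rho)}\le8w(J)\sqrt{\ent(\rho)}$. Conditionally on this value, $U$ is still uniform and $T^K$ is feasible in the minimum.
\end{proof}

\subsection{Tournaments around a Center}

We take the center to be the origin, and first suppose that a bound $t$ on its loss is known.

\begin{proposition}\label{prop:tournament}
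For $\eps,\delta\in(0,1)$ there is $K=K(\kappa,\delta,\eps)$ with the following property. Let $G\subseteq\R^n$ be finite and nonempty, let $B\ge\bx_\delta(G)$, and let $t>0$. Then some rule with $\hat z_i\in G_i$ has loss at most $\eps t+KB$ at every point of $G^t:=\{z\in G:\Psi(z)\le t\}$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:tournament}]
\emph{Parameters.} Using \eqref{eq:psi}, choose $\alpha\in(0,1/2]$, then $\theta\in(0,\alpha/2]$, and $\rho\in(0,1/2]$ such that, for all $u\ge0$,
\begin{equation}\label{eq:params}
\psi(2\alpha u)\le\tfrac\eps2\psi(u),\qquad
\psi(2\theta u/\alpha)\le\tfrac\delta2\psi(u),\qquad
8\kappa^2\sqrt{\ent(\rho)}\le\tfrac\delta2 .
\end{equation}
Let $M=2\lceil\kappa/\theta\rceil$. Last, choose an integer $g$ so large that
\begin{equation}\label{eq:g}
\Lambda:=\kappa^g\ge1/\theta
\qquad\text{and}\qquad
4\cdot3^6\kappa^3gM\,2^{-g}/\rho\le\eps/2 .
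\end{equation}
Cut each interval $\pm[\kappa^s,\kappa^{s+1})$, $s\in\mathbb Z$, into $M/2$ equal \emph{cells}. The cell of a number $a\neq0$ has length at most $\theta|a|$. The $j$th \emph{band} is $\{a:\Lambda^j\le|a|<\Lambda^{j+1}\}$. It consists of $gM$ cells.

Call two numbers $a,b$ \emph{separated} if $|a-b|>\alpha\max\{|a|,|b|\}$. A separated pair is \emph{near} if both numbers are nonzero and their bands are equal or adjacent. Otherwise it is \emph{far}. A \emph{match} in direction $i$ is an unordered pair $z,z'\in G^t$ such that $z_{-i}=z'_{-i}$ and $z_i,z'_i$ are separated. We will fix a winner for every match.

\emph{The rule.} Given $z_{-i}$, the candidates are the values that complete it to a point of $G^t$. For a candidate $a$, let $D(a)$ be the largest distance from $a$ to a candidate that beats it, or $0$ if there is none. Predict a candidate $\hat z_i$ that minimizes $D$, as in estimation by testing \citep{birge2006}. If there are no candidates, predict any element of $G_i$.

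Fix $z\in G^t$. If $\hat z_i$ and $z_i$ are separated, one of them beats the other, so $|\hat z_i-z_i|\le\max\{D(\hat z_i),D(z_i)\}=D(z_i)$. If they are not, then $|\hat z_i-z_i|\le2\alpha|z_i|$. For each $i$ with $D_i:=D(z_i)>0$, select one match in direction $i$ that $z$ loses at distance $D_i$. By \eqref{eq:params},
\begin{equation}\label{eq:split}
\Psi(\hat z-z)\le\frac\eps2t+\sum_{i\text{ near}}\psi(D_i)+\sum_{i\text{ far}}\psi(D_i),
\end{equation}
where $i$ is called near or far according to its selected match.

\emph{Near matches.} Join two cells if they contain the two values of some near match. These cells are distinct because $\theta\le\alpha$. The resulting finite graph has degree at most $3gM$, so its edges split into at most $6gM$ matchings. For each edge $e$, fix separated numbers $a_e,b_e$ in its two cells and put $r_e=|a_e-b_e|/2$. Both cells have length at most $2\theta r_e/\alpha\le r_e$. Any two numbers from these cells are thus within $4r_e$ of each other, and $\psi(4r_e)\le\kappa^2\psi(r_e)$.

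Fix one matching. The \emph{type} of a point $v\in G^t$ records, for each $i$, which edge of the matching contains the cell of $v_i$, if any. Within a type, encode $v$ by one bit for each coordinate that has such an edge $e$. The bit says which end of $e$ contains $v_i$, and has weight $\psi(r_e)$.

Suppose that the codes of one type shatter a set of bits. Consider the box with the endpoints $a_e,b_e$ on the corresponding coordinates. Each of its vertices is within $2\theta r_e/\alpha$ of a point of $G$ in every coordinate. By \eqref{eq:params} it is a $\delta$-box, so the shattered set has weight at most $B$.

Order the codes of each type by Lemma~\ref{lem:oig}. If the cells of a near match form an edge of this matching, its two points have the same type and their codes differ in one bit. The later code wins. Matches in different directions use different bits. Summing over the matchings,
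\begin{equation}\label{eq:near}
\sum_{i\text{ near}}\psi(D_i)\le6gM\cdot\kappa^2\cdot2B.
\end{equation}

\emph{Far matches.} We build a random \emph{test}. Mark each band independently as hub, leaf or blank, with probability $1/3$ each. Keep a hub or leaf band only if both adjacent bands are blank. The \emph{hub} is the union of $\{0\}$ and the kept hub bands. From each kept leaf band choose one cell $Q$ uniformly, call it a \emph{leaf}, and fix $b_Q\in Q$.

Consider a far match with values $|a|<|b|$. The test \emph{covers} it if $a$ is in the hub and $b$ is in a leaf. This requires prescribed marks on at most six bands and one choice of a cell. The requirements are consistent because the pair is far. So the probability of being covered is at least $p:=1/(3^6gM)$.

Fix a test. The type of $v\in G^t$ is now the set of coordinates at which $v$ lies neither in the hub nor in a leaf. Within a type, encode $v$ by the bits $\mathbf 1\{v_i\in Q\}$, for all coordinates $i$ and leaves $Q$ that meet $G_i$. The bit $(i,Q)$ has weight $\psi(|b_Q|/2)$. We claim that a set of bits shattered within one type has weight at most
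\begin{equation}\label{eq:W}
W:=2B+2^{-g}t/\rho .
\end{equation}

Two bits at the same coordinate cannot both equal one. So a shattered set has the form $\{(i,Q_i):i\in I\}$. Write $b_i=b_{Q_i}$ and $w_i=\psi(|b_i|/2)$. For $T\subseteq I$, choose a point $v^T$ of the given type such that, for $i\in I$, $v^T_i\in Q_i$ exactly when $i\in T$. Since $v^T$ and $v^I$ have the same type, $v^T_i$ lies in the hub or in a leaf for every $i\in I$. Kept bands are never adjacent. Hence, for $i\in I\setminus T$,
\[
|v_i^T|\le|b_i|/\Lambda\qquad\text{or}\qquad|v_i^T|\ge\Lambda|b_i| .
\]
Let $Z(T)\subseteq I\setminus T$ be the set on which the second case occurs. By \eqref{eq:psi},
\[
w(Z(T))\le2^{-g}\Psi(v^T)\le2^{-g}t.
\]

If $w(I)\le2^{-g}t/\rho$, the claim holds. Otherwise Lemma~\ref{lem:erase} applies and gives a set $J$. Consider the box on $J$ with endpoints $0$ and $b_i$. It has size $w(J)$. Compare its vertex $(b_i\mathbf 1\{i\in U\})_{i\in J}$ with a point $v^T$ such that $Z(T)\cap J=\emptyset$. Where $T$ and $U$ agree, the distance is at most $\theta|b_i|$ and the loss is at most $\delta w_i/2$. Where they disagree, the distance is at most $2|b_i|$ and the loss is at most $\kappa^2w_i$. With the best $T$ for each $U$, the expected loss is at most
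\[
\bigl(\delta/2+8\kappa^2\sqrt{\ent(\rho)}\bigr)w(J)\le\delta\,w(J).
\]
So this is a $\delta$-box for $G$, and $w(I)\le2w(J)\le2B$. This proves the claim.

Order the codes of each type by Lemma~\ref{lem:oig}. The two points of a covered match have the same type, and their codes differ in a single bit $(i,Q)$. The test votes for the later code. The values of the match satisfy
\[
\psi(|a-b|)\le\psi(4|b_Q|)\le\kappa^3\psi(|b_Q|/2).
\]
Hence, for every test, the sum of $\psi(D_i)$ over the selected far matches in which it votes against $z$ is at most $2\kappa^3W$.

Declare the winner of a far match to be the point that is more likely to receive the vote, with ties broken arbitrarily. In each selected far match, the random test then votes against $z$ with probability at least $p/2$. Taking expectations and using \eqref{eq:g} and \eqref{eq:W},
\begin{equation}\label{eq:far}
\sum_{i\text{ far}}\psi(D_i)\le\frac{4\kappa^3W}{p}\le8\cdot3^6\kappa^3gM\,B+\frac\eps2t .
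\end{equation}
The winners were fixed without reference to $z$. Combining \eqref{eq:split}, \eqref{eq:near} and \eqref{eq:far} proves the proposition.
\end{proof}

The level $t$ depends on the hidden label. The next lemma shows that it can be estimated from the other labels.

\begin{lemma}\label{lem:level}
Let $G\subseteq\R^n$ be finite and let $b>0$. Let $\varphi:G\to[0,\infty)$ change by at most $b$ when one coordinate changes. Suppose that for every $t>0$ some rule has loss at most $at+a'$ on $\{\varphi\le t\}$, where $a,a'\ge0$. Then there is a rule, each of whose predictions is made by one of these rules, with loss at most $4a(\varphi(z)+2b)+2a'$ at every $z\in G$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Let $t_i$ be the smallest integer power of two that is at least $b+\max\{\varphi(z'):z'\in G,\ z'_{-i}=z_{-i}\}$. Predict coordinate $i$ with the rule for $t_i$. The number being rounded up lies in $[\varphi(z)+b,\varphi(z)+2b]$, and these endpoints have ratio at most two. So the $t_i$ take at most two values, both in $[\varphi(z),2(\varphi(z)+2b)]$. Add the losses of the two rules.
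\end{proof}

\subsection{Recentering on Random Halves}

Let $G$ be finite, $B=\bx_\delta(G)$, $J\subseteq[n]$ and $m\in\prod_{j\in J}G_j$. Apply Proposition~\ref{prop:tournament} to $G|_J-m$ with $\eps=1/16$. Then apply Lemma~\ref{lem:level} with $\varphi(z)=\Psi_J(z-m)$ and $b=\kappa^2B$, which is valid by \eqref{eq:range}. We obtain a rule $R^{J,m}$ on the coordinates $J$, with predictions in the sets $G_j$, whose loss at every $z\in G$ is at most
\begin{equation}\label{eq:inner}
\tfrac14\Psi_J(z-m)+K_1B,\qquad K_1=K_1(\kappa,\delta).
\end{equation}
Algorithm~\ref{alg:recenter} uses these rules to improve a family of randomized rules, one for each set of coordinates.

\begin{algorithm}[H]
\caption{One recentering step}\label{alg:recenter}
\begin{algorithmic}[1]
\Require Rules $(A^{I'})_{I'\subseteq[n]}$, a set $I\subseteq[n]$, an index $i\in I$, labels $z_{I\setminus\{i\}}$
\State Draw $T\subseteq I\setminus\{i\}$ uniformly and set $J\gets I\setminus T$
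\For{$j\in J$}
\State $m_j\gets$ the prediction of $A^{T\cup\{j\}}$ at $j$, computed from $z_T$
\EndFor
\State \Return the prediction of $R^{J,m}$ at $i$, computed from $z_{J\setminus\{i\}}$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:realizable}
For every finite nonempty $G\subseteq\R^n$ and $\delta\in(0,1)$, some deterministic rule has loss at most $K_2\,\bx_\delta(G)$ at every point of $G$, where $K_2=K_2(\kappa,\delta)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:realizable}]
Consider families $(A^I)_{I\subseteq[n]}$ of randomized rules whose prediction at $j$ lies in $G_j$. The \emph{value} of a family is its largest expected loss over all $I$ and all $z\in G$. Let $v^\star<\infty$ be the infimum of the values.

Take a family of value $v$. Fix $I$ and $z$, let $T$ be a uniform subset of $I$, and define $J$ and $m$ as in Algorithm~\ref{alg:recenter}. Let $\lambda(T',j)$ be the expected loss of $A^{T'}$ at coordinate $j$. Substituting $T'=T\cup\{j\}$ gives
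\begin{equation}\label{eq:crossfit}
\E\,\Psi_J(z-m)=2^{-|I|}\sum_{T\subseteq I}\sum_{j\in I\setminus T}\lambda(T\cup\{j\},j)
=2^{-|I|}\sum_{T'\subseteq I}\sum_{j\in T'}\lambda(T',j)\le v .
\end{equation}
At index $i$, the algorithm uses $T$ conditioned on $i\notin T$, an event of probability $1/2$. The law of $m$ given $T$ does not depend on $i$. So the total expected loss of the new rule is twice the expected loss of $R^{J,m}$. By \eqref{eq:inner} and \eqref{eq:crossfit}, the new family has value at most $v/2+2K_1B$. It follows that $v^\star\le4K_1B$.

Choose a family of value at most $5K_1B$, and replace each prediction of $A^{[n]}$ by a median of its law. With probability at least $1/2$, the random prediction is at least as far from $z_i$ as the median is. The loss therefore at most doubles.
\end{proof}

For arbitrary labels we work with neighborhoods of the class. \citet{long1998} used distance shells for this purpose in binary classification.

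\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is $C=C(\kappa,\delta)$ such that every nonempty $F\subseteq\R^n$ has a deterministic rule with
\[
\Psi(\hat y-y)\le C\bigl(L(y,F)+\bx_\delta(F)\bigr)\qquad\text{for all }y\in\R^n .
\]
In particular, every class $\cH$ satisfies \eqref{eq:oracle} with $\comp(n)=\bx_\delta(\cH,n)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B=\bx_\delta(F)$, and choose $\tau>0$ with $n\psi(\tau)\le B$. Let $\Gamma$ be a product of finite $\tau$-nets of the intervals $[\inf F_i,\sup F_i]$. Put $\varphi(z)=L(z,F)$ and $\Gamma^t=\{z\in\Gamma:\varphi(z)\le t\}$.

Let $\delta'=\delta/(2\kappa)$, and suppose that $\Gamma^t$ is nonempty. Consider a $\delta'$-box for $\Gamma^t$ with size $s$ and random vertex $Y$. By \eqref{eq:psi}, $\E L_I(Y,F)\le\kappa(\delta's+t)$. If $s\ge2\kappa t/\delta$, this is at most $\delta s$, and hence $s\le B$. Therefore
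\[
\bx_{\delta'}(\Gamma^t)\le B+2\kappa t/\delta .
\]
By \eqref{eq:range}, $\varphi$ changes by at most $\kappa^2B$ when one coordinate changes. Proposition~\ref{prop:realizable} and Lemma~\ref{lem:level} now give a rule with loss at most $K_3(L(z,F)+B)$ at every $z\in\Gamma$, where $K_3=K_3(\kappa,\delta)$.

Given $y$, clip each label to its interval and round it to the net. Apply this rule to the resulting vector $z$. For every $f\in F$, both $|y_i-z_i|$ and $|z_i-f_i|$ are at most $|y_i-f_i|+\tau$. So $\Psi(y-z)$ and $L(z,F)$ are both at most $\kappa(L(y,F)+B)$. The result follows from $\Psi(\hat y-y)\le\kappa\Psi(\hat y-z)+\kappa\Psi(y-z)$.
\end{proof}

\section{The Converse and Application to Statistical Learning}\label{sec:char}

\begin{lemma}\label{lem:lower}
Consider a $\delta$-box for $F$ with size $s$ on the coordinates $I$. For every $C>0$ and every randomized rule on $I$, there is a vertex $y$ with
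\[
\E\,\Psi_I(\hat y-y)-C\,L_I(y,F)\ge(\tfrac12-C\delta)\,s .
\]
If $\psi$ is convex, $\frac12$ can be replaced by $1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $y=\mu+\sigma r$. Then $\hat y_i$ is independent of $\sigma_i$, and its distances to $\mu_i\pm r_i$ add up to at least $2r_i$. Its expected loss is thus at least $\psi(r_i)/2$, and at least $\psi(r_i)$ if $\psi$ is convex. Sum over $i$ and use $\E L_I(y,F)\le\delta s$.
\end{proof}

For a distribution $P$ on $\cX\times\R$, write $L_P(h)=\E_P\,\ell(h(X),Y)$. To avoid measurability questions we state part (ii) below for finitely supported $P$. The upper bound holds for any $P$ for which the learner is measurable.

\begin{theorem}\label{thm:char}
Let $\cH\subseteq\R^{\cX}$, and let $\comp:\mathbb N\to(0,\infty)$ be nondecreasing. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There are a constant $C$ and an algorithm that satisfy \eqref{eq:oracle} for every $n$ and every sample of size $n$.
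\item There are a constant $C$ and a possibly randomized learner such that, for every $n\ge1$ and every finitely supported $P$, its output $\hat h$ on $n-1$ i.i.d.\ examples satisfies
\[
\E L_P(\hat h)\le C\Bigl(\inf_{h\in\cH}L_P(h)+\frac{\comp(n)}n\Bigr).
\]
\item There are $\delta\in(0,1)$ and $C'$ such that $\bx_\delta(\cH,n)\le C'\comp(n)$ for every $n$.
\end{enumerate}
In each implication, the new constants depend only on the given ones and on $\kappa$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Theorem~\ref{thm:main} shows that (iii) implies (i).

Assume (i). Insert the test covariate at a uniformly random position among the training examples, and predict with the LOO algorithm. The expected risk equals the expected LOO error on $n$ i.i.d.\ examples. Since $\E\inf_hL_S(h)\le n\inf_hL_P(h)$, (ii) follows.

Assume (ii) with $C\ge1$, and let $\delta=1/(4eC)$. Take a $\delta$-box with size $s$ on $k\le n$ covariates. Draw a random vertex $y$, and let $P$ be the law of $(x_i,y_i)$ for a uniform index $i$. Train on $k-1$ examples. Each index is missed with probability at least $1/e$, and the prediction is then independent of its sign. As in Lemma~\ref{lem:lower}, the risk averaged over $y$ is at least $s/(2ek)$. The average of $\inf_hL_P(h)$ is at most $\delta s/k$. Hence $s/(2e)\le C\delta s+C\comp(k)$, which gives $s\le4eC\comp(n)$.
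\end{proof}

The theorem also holds when labels are restricted to a closed interval that contains the values of $\cH$. By \eqref{eq:psi}, clipping the labels extends any such algorithm to real labels at the cost of a constant factor.

\section{Application to Classes of Finite Fat-Shattering Dimension}\label{sec:fat}

A set $I$ is $\gamma$-shattered by $F$ if there is $\mu\in\R^I$ such that, for every sign vector $\sigma$, some $f\in F$ has $\sigma_i(f_i-\mu_i)\ge\gamma$ for all $i\in I$. The largest size of such a set is $\fat_\gamma(F)$. We use Theorem~1 of \citet{mv2003}: there are absolute constants $c_0,K_0>0$ such that, for $U\subseteq[-1,1]^m$ and $t\in(0,1)$, every subset of $U$ that is $t\sqrt m$-separated in $\ell_2$ has at most $(2/t)^{K_0\fat_{c_0t}(U)}$ elements.

\begin{proposition}\label{prop:fat}
For $0<\delta\le1/(32\kappa^2)$ there are $c,C>0$, depending only on $\kappa$ and $\delta$, such that every nonempty $F\subseteq\R^n$ satisfies
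\[
c\,\sup_{\gamma>0}\psi(\gamma)\,\fat_\gamma(F)\le\bx_\delta(F)\le C\sum_{k\in\mathbb Z}\psi(2^k)\,\fat_{2^k}(F).
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:fat}]
\emph{Upper bound.} Take a $\delta$-box with size $s>0$. Choose $f^\sigma\in F$ with $\E\Psi_I(\mu+\sigma r-f^\sigma)\le2\delta s$. Let $p_i$ be the probability that $|\mu_i+\sigma_ir_i-f^\sigma_i|>r_i/2$. Then $\sum_ip_i\psi(r_i)\le2\kappa\delta s$.

Call the block $I_k=\{i:2^k\le r_i<2^{k+1}\}$ good if $\sum_{i\in I_k}p_i\le|I_k|/8$. The other blocks contribute at most $16\kappa^2\delta s\le s/2$ to the size. Hence
\[
s\le2\kappa\sum_{k\text{ good}}\psi(2^k)|I_k|.
\]

Fix a good block with $m=|I_k|>0$. Let $U$ consist of the vectors $(f-\mu)|_{I_k}/2^{k-1}$, $f\in F$, with entries clipped to $[-1,1]$. The vector obtained from $f^\sigma$ equals $\sigma_i$ at $i$ with probability at least $1-p_i$. If a maximal $(\sqrt m/4)$-separated subset of $U$ has $N$ elements, then
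\[
\tfrac34m\le\E\sup_{u\in U}\langle\sigma,u\rangle\le\tfrac14m+\sqrt{2m\log N}.
\]
So $\log N\ge m/8$, and the quoted theorem bounds $m$ by a constant times $\fat_{c_0/4}(U)\le\fat_{c_02^{k-3}}(F)$. Shifting the summation index changes $\psi(2^k)$ by a constant factor, and the upper bound follows.

\emph{Lower bound.} We use the rules of Theorem~\ref{thm:main} to encode a random shattered pattern. Let $C\ge1$ be the constant there, and let $B=\bx_\delta(F)<\infty$. The constants $C_1,C_2,C_3$ below depend only on $\kappa$ and $\delta$.

Let $I$ be $\gamma$-shattered, with $|I|=d\ge1$, thresholds $\mu$ and witnesses $f^\sigma$. By Assumption~\ref{ass:loss} there is $\tau\le\gamma/2$ with
\[
\psi(\gamma)/C_1\le\psi(\tau)\le\psi(\gamma/2)/(20C).
\]
Let $Y$ be $f^\sigma$ rounded to $\tau\mathbb Z^I$, and let $\pi$ be an independent uniform ordering of $I$. Predict $Y_{\pi_j}$ with the rule for $F|_{\{\pi_1,\dots,\pi_j\}}$, and let $e_j$ be the absolute error. Since $\pi_j$ is uniform in this set,
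\[
\E\psi(e_j)\le C\bigl(\psi(\tau)+B/j\bigr).
\]

Suppose that $B\le m\psi(\tau)$ for an integer $1\le m<d$. Encode $Y_{\pi_j}$ with probabilities proportional to $(1+\text{distance}/\tau)^{-2}$, where the distance is measured from the prediction. By \eqref{eq:psi} and Jensen's inequality, for $j\le m$,
\begin{align*}
\Ent(Y_{\pi_j}\mid\pi,Y_{\pi_1},\dots,Y_{\pi_{j-1}})
&\le2+2\,\E\log(1+e_j/\tau)\\
&\le C_2+C_2\log\bigl(1+\E\psi(e_j)/\psi(\tau)\bigr)
\le C_2+C_2\log(3Cm/j).
\end{align*}
Since $\sum_{j\le m}\log(m/j)\le m$, the first $m$ labels have entropy at most $C_3m$ given $\pi$. We take $C_3\ge1$.

These labels determine their own signs. They also predict any other label $Y_{\pi_j}$ with expected loss at most $2C\psi(\tau)\le\psi(\gamma/2)/10$. Comparing that prediction with $\mu_{\pi_j}$ recovers $\sigma_{\pi_j}$ with probability at least $9/10$. Therefore
\[
d\log2=\Ent(\sigma\mid\pi)\le C_3m+d\,\ent(1/10),
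\]
which gives $m\ge d/(3C_3)$.

A box on one shattered coordinate shows that $B\ge\psi(\gamma)\ge\psi(\tau)$. Take $m=\lceil B/\psi(\tau)\rceil\le2B/\psi(\tau)$. Whether or not $m<d$, we have $m\ge d/(3C_3)$. Hence $B\ge d\,\psi(\gamma)/(6C_1C_3)$.
\end{proof}

\begin{corollary}\label{cor:rates}
Let $\cH\subseteq[0,1]^{\cX}$.
\begin{enumerate}[label=(\alph*)]
\item If $\cH$ has pseudo-dimension $d$, then \eqref{eq:oracle} holds with $\comp(n)=d\,\psi(1)$ and $C=C(\kappa)$.
\item Let $\psi(u)=u^q$, and suppose that $\fat_\gamma(\cH)\asymp\gamma^{-p}$ as $\gamma\to0$. For every sufficiently small fixed $\delta$,
\[
\frac{\bx_\delta(\cH,n)}n\asymp
\begin{cases}1/n,&p<q,\\ n^{-q/p},&p>q.\end{cases}
\]
These are the optimal remainders in the sense of Theorem~\ref{thm:char}. For $p=q$, the order lies between $1/n$ and $(\log n)/n$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
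The largest value of $\fat_\gamma$ over traces on $n$ covariates is $\min\{n,\fat_\gamma(\cH)\}$, and it vanishes for $\gamma>1/2$. For (a), use $\fat_\gamma\le d$ and $\sum_{k\le0}\psi(2^k)=O(\psi(1))$, which follows from \eqref{eq:psi}. For (b), the sum $\sum_{k\le0}2^{kq}\min\{n,2^{-kp}\}$ is of the order of its largest term if $p\ne q$, and is $O(\log n)$ if $p=q$. Apply Proposition~\ref{prop:fat} and Theorems~\ref{thm:main} and~\ref{thm:char}.
\end{proof}

For binary classes, part (a) recovers the bound of \citet{long1998} up to constants, after thresholding the predictions. Since $d\le\log_2|\cH|$, it also contains the finite-class regression bound of \citet{qian2026} for our losses.

Both extremes occur at $p=q=1$, so the fat-shattering dimension cannot replace the box complexity. The following two classes have $\fat_\gamma\asymp1/\gamma$.

The class $\{h\in\R^{\mathbb N}:0\le h(j)\le1/j\text{ for all }j\}$ contains a box of size $\frac12\sum_{j\le n}1/j$. Its optimal remainder under absolute loss is therefore of order $(\log n)/n$.

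For the $1$-Lipschitz functions from $[0,1]$ to $[0,1]$, the order is $1/n$. To see this, take a $\delta$-box of size $s$ with $\delta\le1/8$. On one covariate, $s\le1$. On two or more, sort the covariates and let $Y$ be the random vertex. Then $\E|Y_{i+1}-Y_i|\ge\max\{r_i,r_{i+1}\}$, and so
\[
s/2\le\E\sum_i|Y_{i+1}-Y_i|\le1+2\delta s .
\]
Hence $s\le4$.

\section{Application to Power Losses with Leading Constant near One}\label{sec:power}

The constant in Theorem~\ref{thm:main} is large. For strictly convex power losses, one more recentering step brings the leading constant arbitrarily close to one. This step adapts the half-sample argument of \citet{mqz2026}.

\begin{theorem}\label{thm:nearone}
Let $\psi(u)=u^q$ with $q>1$. For every $\eta>0$ there is $\delta=\delta(q,\eta)<1$ such that every nonempty $F\subseteq\R^n$ has a deterministic rule with
\[
\Psi(\hat y-y)\le(1+\eta)\,L(y,F)+5\,\bx_\delta(F)\qquad\text{for all }y\in\R^n .
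\]
Conversely, suppose that leading constant $1+\eta$ and additive term $R$ are achievable on every projection of $F$. Then $R\ge(1-(1+\eta)\delta')\,\bx_{\delta'}(F)$ for every $\delta'<1/(1+\eta)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:nearone}]
The converse is Lemma~\ref{lem:lower}. For the upper bound, fix $\lambda\in(0,1/8)$. There is $\Lambda=\Lambda(q,\lambda)\ge1$ such that, for all real $x,u$,
\begin{equation}\label{eq:taylor}
|\Lambda x-u|^q\le\Lambda^q|x|^q-q\Lambda^{q-1}|x|^{q-1}\sgn(x)\,u+\lambda\Lambda^{q-1}\bigl(|x|^q+|u|^q\bigr).
\end{equation}
Indeed, the Taylor remainder is $O_q(|u|^q)$ for $q\le2$, and $O_q(\Lambda^{q-2}|x|^{q-2}u^2+|u|^q)$ for $q\ge2$. Set $\delta=1-\lambda/\Lambda\ge1/2$ and $B=\bx_\delta(F)$. Passing to the closure, we may assume that $F$ is compact.

\emph{A rule for a fixed center.} Fix $J\subseteq[n]$ and $m\in\R^J$. For $T\subseteq J$, let $f^T$ minimize $\Psi_T(y-f)+\lambda\Psi_J(f-m)$ over $F$, with a choice that depends only on $y_T$. Take $T=\{i\in J:\sigma_i=1\}$ and predict $\hat y_i=\E[f^T_i\mid i\notin T]$.

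Let $\xi=y-\hat y$ and $g_i=q|\xi_i|^{q-1}\sgn(\xi_i)$, and fix $f^\star\in F$. By optimality of $f^T$ and convexity,
\[
\Psi_T(y-f^\star)+\lambda\Psi_J(f^\star-m)\ge\Psi_T(\xi)-\sum_{i\in T}g_i(f^T_i-\hat y_i)+\lambda\Psi_J(f^T-m).
\]
The definition of $\hat y$ gives $\E\sum_{i\in J\setminus T}g_i(f^T_i-\hat y_i)=0$. Taking expectations and using $\E\sigma_i=0$,
\[
\tfrac12\Psi_J(\xi)-\tfrac12\Psi_J(y-f^\star)-\lambda\Psi_J(f^\star-m)
\le\Omega:=\E\sup_{f\in F}\Bigl[\sum_{i\in J}\sigma_ig_i(f_i-m_i)-\lambda\Psi_J(f-m)\Bigr].
\]

Consider the box with random vertex $Y=m+\Lambda\sigma\xi$ and size $s=\Lambda^q\Psi_J(\xi)$. Either $s\le B$ or it is not a $\delta$-box. In both cases, $s-\E L_J(Y,F)\le(1-\delta)s+B$. On the other hand, \eqref{eq:taylor} gives
\[
s-\E L_J(Y,F)\ge\Lambda^{q-1}\bigl(\Omega-\lambda\Psi_J(\xi)\bigr).
\]
Thus $\Omega\le2\lambda\Psi_J(\xi)+B$, and
\begin{equation}\label{eq:centered}
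(1-4\lambda)\Psi_J(\xi)\le\Psi_J(y-f^\star)+2\lambda\Psi_J(f^\star-m)+2B .
\end{equation}

\emph{Choosing the center.} Run Algorithm~\ref{alg:recenter} once with $I=[n]$. Use the rule above in place of $R^{J,m}$, and compute $m$ with the rules of Theorem~\ref{thm:main} for the parameter $1/2$. As in \eqref{eq:crossfit}, $\E\Psi_J(y-m)\le C(\Psi(y-f^\star)+B)$. Hence $\E\Psi_J(f^\star-m)\le C_q(\Psi(y-f^\star)+B)$, where $C_q$ depends only on $q$.

The total expected loss is $2\E\Psi_J(\xi)$, and $2\E\Psi_J(y-f^\star)=\Psi(y-f^\star)$. By \eqref{eq:centered}, the total expected loss is at most
\[
\frac{(1+4\lambda C_q)\Psi(y-f^\star)+(4+4\lambda C_q)B}{1-4\lambda}.
\]
Replacing each random prediction by its mean does not increase the loss. Choose $\lambda$ small and take the infimum over $f^\star$.
\end{proof}

\section{Realizable Regression and the Scaled DS Dimension}\label{sec:ds}

For exactly realizable data, it is natural to look for exact witnesses of hardness. In multiclass learning, pseudo-cubes are such witnesses \citep{daniely2014,brukhim2022,pabbaraju2026}. \citet{attias2023} introduced a scaled version. They proved that finiteness of the resulting dimension at every scale is necessary for realizable PAC learning under absolute loss, and conjectured that it is sufficient.

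Call a finite nonempty set $Q\subseteq\R^I$ a \emph{$\gamma$-pseudo-cube} if, for each $v\in Q$ and $i\in I$, some $v'\in Q$ has $v'_{-i}=v_{-i}$ and $|v'_i-v_i|>\gamma$. Let $\mathrm{DS}_\gamma(\cH)$ be the supremum of $|I|$ over the finite sets $I\subseteq\cX$ for which $\cH|_I$ contains a $\gamma$-pseudo-cube. Requiring all distinct points on a coordinate line to be more than $\gamma$ apart can only lower this dimension, so the next theorem covers that convention too.

\begin{theorem}\label{thm:ds}
There is a countable class $\cH\subseteq(0,1)^{\cX}$ with $\mathrm{DS}_\gamma(\cH)\le\max\{1,1/(8\gamma)\}$ for all $\gamma>0$ and the following property. For every learner and every sample size, some realizable distribution forces an expected absolute loss of at least $1/64$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:ds}]
Let $\cX$ be the disjoint union of blocks $\cX_n$, $n\ge2$, and identify $\cX_n$ with $[n]$. A hypothesis for block $n$ is given by bits $c_1,\dots,c_n$ and integers $u_{ij}$, $i\ne j$, such that
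\[
u_{ij}\in\{1,\dots,2n\}\ \text{ for }i<j,\qquad u_{ij}+u_{ji}=c_ic_j .
\]
Its value outside $\cX_n$ is $1/8$. Its value at $i\in\cX_n$ is $\frac14+\frac{c_i}2+\phi_n((u_{ij})_{j\ne i})$, where $\phi_n$ is a fixed injection into $[0,1/(8n)]$. This value determines $c_i$ and $(u_{ij})_{j\ne i}$.

\emph{The dimension is finite.} Let $\cH|_I$ contain a $\gamma$-pseudo-cube, with $|I|\ge2$. Its projection on any two coordinates $i,j$ is again a $\gamma$-pseudo-cube. Starting anywhere and moving at most once in each direction, we reach a pattern in which neither value is $1/8$. So $i$ and $j$ lie in the same block, and $I\subseteq\cX_n$ for some $n$.

Suppose that $\gamma\ge1/(8n)$. A move in direction $i$ then flips $c_i$ and keeps $(c_j,u_{ji})$. A move in direction $j$ flips $c_j$ and keeps $(c_i,u_{ij})$. We can reach a pattern with $c_i=c_j=0$. From there, moves in the directions $i,j,i,j$ change $(c_i,c_j,u_{ij})$ as follows:
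\[
(0,0,u)\to(1,0,u)\to(1,1,u)\to(0,1,u-1)\to(0,0,u-1).
\]
This can be repeated forever, which contradicts finiteness. Hence $|I|\le n<1/(8\gamma)$.

\emph{The class is not learnable.} Take $n\ge2$ at least twice the sample size, and use the uniform distribution on $\cX_n$. Draw the bits $c_i$ and the integers $u_{ij}$, $i<j$, independently and uniformly. With probability at least $1/2$, the test point $i$ is not in the sample.

Reveal all other labels to the learner. They depend on $c_i$ only through $u_{ji}=c_ic_j-u_{ij}$ for $j>i$. Given the bits, these numbers are independent, and each is uniform on $2n$ consecutive integers. Flipping $c_i$ shifts each range by at most one. So the laws of the revealed labels given $c_i=0$ and given $c_i=1$ are within total variation distance $1/2$.

Any guess of $c_i$ is therefore wrong with probability at least $1/4$. A prediction on the wrong side of $1/2$ has absolute loss at least $1/8$. The expected loss is at least $1/64$ on average over the target, and hence for some target.
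\end{proof}

By Proposition~\ref{prop:realizable}, this class must have large approximate boxes. Indeed, on $\cX_n$ it comes within $1/(8n)$ of every vertex of $\{1/4,3/4\}^n$ in each coordinate. Approximate boxes detect the hardness that exact pseudo-cubes miss.

\section{Conclusion}

For real-valued classes and losses of polynomial growth, the achievable multiplicative oracle inequalities are determined, up to constants, by how well the class fits independent two-valued labels. This holds for fixed samples and for i.i.d.\ data. Approximate boxes thus play the role in regression that shattered sets play in binary classification.

Our rules are not computationally efficient, and their constants are large. At a prescribed leading constant, our upper and lower bounds use different values of $\delta$, so the exact tradeoff between that constant and the remainder is not settled here. The unbounded log loss falls outside Assumption~\ref{ass:loss} and is not covered.

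\end{document}
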